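# Newton's method when the Lipschitz constant is close to the center-Lipschitz constant

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $L$ and $L_0$ be the Lipschitz and center-Lipschitz constants of the normalized derivative on the ball of radius $1/L_0$ about the starting point, and let $r_0$ bound the first Newton step. The criteria of Argyros and Hilout, and the majorizing sequence behind their later refinements, require a margin $1-2L_0r_0$ at least of order $L/L_0-1$ as $L/L_0\to1$. We prove that the margin $\frac12(L/L_0-1)^{4/3}$ suffices in every Banach space, and we give explicit error bounds. In spaces with a modulus of convexity of power type, such as $L^p$ for $1<p<\infty$, we prove convergence under the optimal condition $2L_0r_0\le1$, provided $L/L_0$ does not exceed a constant greater than one that depends on the modulus.

*Keywords*: Newton's method, Banach space, semilocal convergence, center-Lipschitz condition, uniform convexity

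*MSC 2020*: 65J15, 65H10, 47J25, 46B20

## 1. Introduction

We consider the equation
$$F(x)=0,\tag{1.1}$$
where $F$ is a Fréchet-differentiable map from a closed convex subset $\mathscr D$ of a Banach space $\mathscr X$ into a Banach space $\mathscr Y$. Complex spaces are regarded as real ones. Newton's method (NM) is the iteration
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\quad(n\ge0).\tag{1.2}$$
Throughout, $F'(x_0)$ is boundedly invertible, and there are constants $r_0>0$ and $L\ge L_0>0$ such that, for $x,y\in\mathscr D$,
$$\begin{gathered}\|F'(x_0)^{-1}F(x_0)\|\le r_0,\qquad \overline U(x_0,1/L_0)\subseteq\mathscr D,\\
\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|,\\
\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|.\end{gathered}\tag{1.3}$$
Here $\overline U(x,r)$ is the closed ball with center $x$ and radius $r$. We write
$$h=L_0r_0,\qquad \kappa=L/L_0=1+\varepsilon .$$

If $2h\le1$, then (1.1) has a solution, and the modified Newton method converges to it [2]. If $2h>1$, there may be no solution. Indeed, take a unit vector $e$, a functional $\psi$ with $\|\psi\|=\psi(e)=1$, and
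$$F(x)=x-\big(h+\tfrac12\psi(x)^2\big)e,\qquad x_0=0.\tag{1.4}$$
The question is therefore how large a *margin* $1-2h$ is needed for (NM) itself.

Kantorovich's condition [13] is $2Lr_0\le1$. Argyros and Hilout [5, Theorem 4.1] used nondiscrete induction to obtain error bounds of the Potra–Pták form [14] under the weaker condition
$$(L+L_0)r_0\le1,\tag{1.5}$$
which goes back to [1]. For $L$ close to $L_0$, the weakest published closed-form condition known to us is that of [4]:
$$\Big(4L_0+\sqrt{L_0L}+\sqrt{L_0L+8L_0^2}\Big)r_0\le4.\tag{1.6}$$
As $\varepsilon\to0$, these three conditions require margins asymptotic to $\varepsilon$, $\varepsilon/2$ and $\varepsilon/12$. Later work replaces $L$ by a Lipschitz constant on a smaller set; see [3]. There are also results that use $L_0$ alone [11], [7], [9], with conditions such as $h\le3-2\sqrt2$ in [7].

Conditions (1.5) and (1.6) ensure that the majorizing sequence
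$$t_1=h,\qquad t_2=h+\frac{h^2}{2(1-h)},\qquad t_{n+2}=t_{n+1}+\frac{\kappa(t_{n+1}-t_n)^2}{2(1-t_{n+1})}\tag{1.7}$$
stays below $1$. No analysis of this sequence can give a margin $o(\varepsilon)$. To see this, put $Q_n=(1-t_n)^2-2(1-t_n)(t_{n+1}-t_n)$. Then $Q_1=1-2h$ and $Q_{n+1}=Q_n-\varepsilon(t_{n+1}-t_n)^2$. If all $t_n<1$, then $\lim Q_n\ge0$, and so
$$1-2h\ge\frac{\varepsilon h^4}{4(1-h)^2}.\tag{1.8}$$

We show that (NM) is not subject to this linear restriction. Under (1.3), it converges in each of the following cases:

▷ $\mathscr X$ is any Banach space and
$$2L_0r_0+\frac12\Big(\frac L{L_0}-1\Big)^{4/3}\le1\tag{1.9}$$
(Theorem 4.1);

▷ $\mathscr X$ has a modulus of convexity of power type, $\varepsilon$ is below a positive constant determined by that modulus, and $2L_0r_0\le1$ (Theorem 4.3).

By (1.4), the condition on $r_0$ in the second result is optimal. We do not claim that the exponent $4/3$ is optimal. Both results concern ratios $L/L_0$ near $1$. The explicit condition (1.9) is weaker than (1.6) for $0<\varepsilon\le0.004$, but it does not replace (1.6) for large ratios.

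The sequence (1.7) estimates $\|x_n-x_0\|$ by adding the lengths of the Newton steps. We estimate it by the length of a different curve from $x_0$ to $x_n$. The curves are obtained by applying quasilinearization, in the sense of Bellman and Kalaba [6], to the continuous version of the modified Newton method. This choice was suggested by the description of Newton and fixed-point iterates as sums over trees of bounded dimension and bounded height, respectively [8]. For the second result we compare (NM) with the classical continuous Newton path [10].

Section 2 collects elementary estimates. Section 3 constructs the curves and bounds their lengths. The convergence theorems are proved in Section 4 and illustrated in Section 5.

## 2. Basic estimates for (NM)

(NM) is affine invariant. We may therefore replace $F$ by the map $x\mapsto L_0F'(x_0)^{-1}F(x_0+x/L_0)$, which we write as $x-T(x)$. This multiplies distances by $L_0$. In all proofs we thus have $x_0=0$ and, on the closed unit ball,
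$$\|T(0)\|\le h,\qquad\|T'(x)\|\le\|x\|,\qquad\|T'(x)-T'(y)\|\le\kappa\|x-y\|.\tag{2.1}$$
Put $\Lambda(x,y)=T(x)+T'(x)(y-x)$. If $\|x\|<1$, then $\|(I-T'(x))^{-1}\|\le1/(1-\|x\|)$, and the Newton successor $\mathscr N(x)$ of $x$ is the unique solution of $y=\Lambda(x,y)$.

**Lemma 2.1.** *Let $x,x'$ lie in the closed unit ball, let $b=\|x'-x\|$, and let $y,y'\in\mathscr X$. Then*
$$\|T(x')-T(x)\|\le\tfrac12(\|x\|+\|x'\|)b,\qquad\|T(x')-\Lambda(x,x')\|\le\tfrac12\kappa b^2,\tag{2.2}$$
$$\|\Lambda(x',y')-\Lambda(x,y)\|\le\|x'\|\,\|y'-y\|+\kappa b\big(\tfrac12b+\|y-x\|\big).\tag{2.3}$$
*If $\|x\|,\|x'\|<1$ and $x^\star$ is a fixed point of $T$ in the closed unit ball, then*
$$\|\mathscr N(x')-\mathscr N(x)\|\le\frac{\kappa b\big(\frac12b+\|\mathscr N(x)-x\|\big)}{1-\|x'\|},\tag{2.4}$$
$$\|\mathscr N(x')-x^\star\|\le\frac{\kappa\|x'-x^\star\|^2}{2(1-\|x'\|)}.\tag{2.5}$$

*Proof.* Integration along the segment $[x,x']$ gives (2.2). The difference in (2.3) equals
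$$T'(x')(y'-y)+\big(\Lambda(x',x)-T(x)\big)+\big(T'(x')-T'(x)\big)(y-x),$$
which proves (2.3). Now take $y'=\mathscr N(x')$. The choice $y=\mathscr N(x)$ gives (2.4), and $x=y=x^\star$ gives (2.5). □

For $h\le\frac12$ we put $\gamma=\sqrt{1-2h}$.

**Lemma 2.2.** *If $0\le h<\frac12$, then $T$ has exactly one fixed point $x^\star$ in the closed unit ball, and $\|x^\star\|\le1-\gamma$.*

*Proof.* Since $h+\frac12(1-\gamma)^2=1-\gamma$, the first inequality in (2.2) shows that $T$ is a contraction of $\overline U(0,1-\gamma)$ into itself. The same inequality gives uniqueness in the unit ball. □

The Newton iterates of the scalar polynomial $h-s+\frac12s^2$, started at $0$, are $1-B_n$, where
$$B_0=1,\qquad B_{n+1}=\frac{B_n^2+\gamma^2}{2B_n}.\tag{2.6}$$
Thus $B_n\ge2^{-n}$, with equality when $h=\frac12$. For $0<h<\frac12$ we have the classical formulas (see [14])
$$B_{n+1}-\gamma=\frac{(B_n-\gamma)^2}{2B_n},\qquad B_n-\gamma=\frac{2\gamma\theta^{2^n}}{1-\theta^{2^n}},\qquad\theta=\frac{1-\gamma}{1+\gamma}.\tag{2.7}$$

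## 3. Sharpening the bounds on the iterates

Let $0<h\le\frac12$. We define curves $X_n\colon[0,\infty)\to\mathscr X$ by $X_0=0$ and the linear initial value problems
$$X_{n+1}'=\Lambda(X_n,X_{n+1})-X_{n+1},\qquad X_{n+1}(0)=0.\tag{3.1}$$
The curve $X_{n+1}$ exists and is of class $C^1$ provided $X_n$ stays in the unit ball.

The majorants are scalar functions of $t\ge0$. Put
$$\rho_0=0,\qquad\rho_1=h(1-e^{-t}),\qquad D_0=\sqrt\kappa\,\rho_1,$$
and always write $v_n=\rho_n'$ and $\beta_n=1-\rho_n$. For $n\ge1$, define $D_n$ and then $\rho_{n+1}$ by
$$\begin{aligned}D_n'&=-\beta_nD_n+\tfrac12D_{n-1}^2,&&D_n(0)=0,\\
v_{n+1}'&=-\beta_nv_{n+1}+v_nD_n,&&v_{n+1}(0)=h,\quad\rho_{n+1}(0)=0.\end{aligned}\tag{3.2}$$
The second equation also holds for $n=0$. All these functions are smooth, and $v_n,D_n\ge0$. Let $R_n=\lim_{t\to\infty}\rho_n(t)\in[0,\infty]$.

**Proposition 3.1.** *Suppose that $R_1,\dots,R_n<1$. Then $R_{n+1}<\infty$, the iterates $x_1,\dots,x_{n+1}$ are well defined, and $\|x_k\|\le R_k$ for $k\le n+1$.*

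*Proof.* By (3.2), the functions $D_0,\dots,D_n$ are bounded. Integrating the equation for $v_{n+1}$ gives $(1-R_n)R_{n+1}\le h+R_n\sup D_n<\infty$.

Put $\Delta_k=X_{k+1}-X_k$. We have $X_1=(1-e^{-t})T(0)$, so $\|X_1'\|\le v_1$. We show by induction on $k=1,\dots,n$ that
$$\kappa\|\Delta_k\|\le D_k,\qquad\|X_{k+1}'\|\le v_{k+1}.$$
At stage $k$ we know that $\|X_k\|\le\rho_k<1$. Hence $X_{k+1}$ exists, and
$$\Delta_k'=-\Delta_k+T'(X_k)\Delta_k+\big[T(X_k)-\Lambda(X_{k-1},X_k)\big].$$
The bracket has norm at most $D_{k-1}^2/(2\kappa)$. This follows from the first inequality in (2.2) if $k=1$, and from the second if $k\ge2$. Writing $\partial^+$ for the upper right Dini derivative, we obtain
$$\partial^+(\kappa\|\Delta_k\|)\le-\beta_k\,\kappa\|\Delta_k\|+\tfrac12D_{k-1}^2.$$
Comparison with (3.2) gives $\kappa\|\Delta_k\|\le D_k$.

Next let $V=X_{k+1}'$ and $P=\Lambda(X_k,X_{k+1})$. By (3.1), as $\tau\downarrow0$,
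$$V(t+\tau)=(1-\tau)V(t)+P(t+\tau)-P(t)+o(\tau).$$
Estimating the increment of $P$ by (2.3), we get
$$\partial^+\|V\|\le-(1-\|X_k\|)\|V\|+\kappa\|X_k'\|\,\|\Delta_k\|\le-\beta_k\|V\|+v_kD_k.$$
Since $V(0)=T(0)$, it follows that $\|V\|\le v_{k+1}$.

Each $X_k$ with $k\le n+1$ therefore has length at most $R_k$, and so has a limit $X_k(\infty)$. By (3.1), its derivative also has a limit, which must be zero. Thus $X_{k+1}(\infty)=\mathscr N(X_k(\infty))$ for $k\le n$, and $X_k(\infty)=x_k$. □

The analysis of (3.2) rests on the defect
$$w_n=D_n-(\rho_{n+1}-\rho_n).$$
A bar will denote the functions obtained with $\kappa=1$ and the same $h$.

**Lemma 3.2.**

(a) *For $n\ge0$ we have $w_n\ge0$, $w_n'\ge0$, $w_n(0)=w_{n+1}'(0)=0$, and*
$$w_{n+1}''+\beta_{n+1}w_{n+1}'=D_nw_n'+v_{n+1}w_n,\tag{3.3}$$
$$v_{n+1}=\beta_n\beta_{n+1}-\tfrac12(\beta_n^2+\gamma^2)+\int_0^tw_nv_n.\tag{3.4}$$

(b) *We have $\bar w_n=0$ and $1-\bar R_n=B_n$.*

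(c) *For each $t$, the differences $v_n-\bar v_n$, $\rho_n-\bar\rho_n$ and $D_n-\bar D_n$ are nonnegative and nondecreasing in $h$.*

*Proof.* (a) The initial values follow from (3.2). That system also gives
$$\begin{aligned}D_{n+1}''+\beta_{n+1}D_{n+1}'&=v_{n+1}D_{n+1}+D_nD_n',\\
v_{n+2}'+\beta_{n+1}v_{n+2}&=v_{n+1}D_{n+1},\\
v_{n+1}'+\beta_{n+1}v_{n+1}&=v_nD_n-(\rho_{n+1}-\rho_n)v_{n+1}.\end{aligned}$$
Subtract the second line from the sum of the other two, and use $D_n'+v_n=w_n'+v_{n+1}$. This yields (3.3). Since $w_0=(\sqrt\kappa-1)\rho_1$, the signs follow from (3.3) by induction. Both sides of (3.4) equal $h$ at $t=0$, and both have derivative $-\beta_nv_{n+1}+v_nD_n$.

(b) As $\bar w_0=0$, (3.3) gives $\bar w_n=0$. Suppose that $1-\bar R_k=B_k$ for $k\le n$. Then $\bar v_{n+1}$ is integrable, by the first step in the proof of Proposition 3.1. By (3.4) it has a limit, which must be zero. So (3.4) reduces to (2.6) as $t\to\infty$.

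(c) The solution of $f'=-(1-\rho)f+g$, with $f(0)\ge0$ and $g\ge0$, is nonnegative and nondecreasing in $\rho$, $g$ and $f(0)$. By induction, $v_n$, $\rho_n$, $D_n$ and their barred versions are nondecreasing in $h$. The differences $D_n-\bar D_n$ and $v_{n+1}-\bar v_{n+1}$ solve equations of the same form, with $\rho=\rho_n$, zero initial values, and respective inputs
$$(\rho_n-\bar\rho_n)\bar D_n+\tfrac12(D_{n-1}+\bar D_{n-1})(D_{n-1}-\bar D_{n-1}),$$
$$(\rho_n-\bar\rho_n)\bar v_{n+1}+(v_n-\bar v_n)D_n+\bar v_n(D_n-\bar D_n).$$
A second induction, starting from $v_1=\bar v_1$ and $D_0-\bar D_0=(\sqrt\kappa-1)\rho_1$, proves (c). □

Part (c) reduces the problem to the case $h=\frac12$. For this value of $h$ and $n\ge1$, define
$$m_n=\bar\beta_n+2^{-n-2},\qquad g_n=\bar\beta_nm_n+\bar v_n,$$
$$\zeta_n=2^n(R_n-\bar R_n),\qquad E_n=8^n\int_0^\infty w_n'g_n.$$
The numbers $\zeta_n$ and $E_n$ depend only on $\kappa$.

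**Proposition 3.3.** *We have $\zeta_1=0$ and $E_1\le\frac45\varepsilon$. If $\zeta_1,\dots,\zeta_n<1$, then*
$$\zeta_{n+1}\le\zeta_n+\frac25\cdot\frac{1+4\zeta_n}{1-\zeta_n}E_n.\tag{3.5}$$
*If also $\zeta_{n+1}<1$, then*
$$E_{n+1}\le\frac{2.8+5.76E_n+3.6\zeta_{n+1}}{1-\zeta_{n+1}}E_n.\tag{3.6}$$

*Proof.* Since $\bar\beta_n\ge2^{-n}$ and $\bar D_0\le\frac12$, induction in (3.2) gives $\bar D_n\le2^{-n-1}$. For $n\ge1$, (3.4) then gives
$$\bar v_n=\tfrac12(\bar\beta_n^2-\bar D_{n-1}^2)\ge\tfrac12(\bar\beta_n^2-4^{-n}).$$
Put $u=2^n\bar\beta_n\ge1$ and $G=\frac32u^2+\frac14u-\frac12$. Then $g_n\ge4^{-n}G$, so that
$$\int_0^\infty w_n'G\le2^{-n}E_n.\tag{3.7}$$
For $u\ge1$ we have the elementary inequalities
$$1\le\tfrac45G,\qquad u-1\le\tfrac15G,\qquad u+\tfrac18\le\tfrac9{10}G,\qquad\tfrac12u^2+\tfrac18u-\tfrac3{16}\le\tfrac7{20}G.\tag{3.8}$$
In the last one, the difference of the two sides is $(2u-1)(u-1)/80$. The first one and (3.7) give $w_n\le\frac452^{-n}E_n$.

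Let $\lambda=\int_0^\infty w_nv_n$. Letting $t\to\infty$ in (3.4), as in Lemma 3.2(b), and using $1-R_n=2^{-n}(1-\zeta_n)$, we find
$$\zeta_{n+1}=\zeta_n+\frac{2\cdot4^n\lambda}{1-\zeta_n}.$$
By Fubini's theorem, $\rho_n\ge\bar\rho_n$, (3.7) and (3.8),
$$\lambda=\int_0^\infty w_n'(R_n-\rho_n)\le2^{-n}\int_0^\infty w_n'(u-1+\zeta_n)\le4^{-n}\,\frac{1+4\zeta_n}5E_n.$$
This proves (3.5).

Now write $m=m_{n+1}$. Then $m'=-\bar v_{n+1}$, and Lemma 3.2(c) gives
$$\beta_{n+1}\ge\bar\beta_{n+1}-2^{-n-1}\zeta_{n+1}\ge(1-\zeta_{n+1})\bar\beta_{n+1}.$$
Multiply (3.3) by $m$, integrate by parts on $[0,\tau]$, drop the nonnegative boundary term, and let $\tau\to\infty$. We obtain
$$(1-\zeta_{n+1})\int_0^\infty w_{n+1}'g_{n+1}\le\int_0^\infty m\,(D_nw_n'+v_{n+1}w_n)=\int_0^\infty w_n'S,\tag{3.9}$$
where
$$S(t)=m(t)D_n(t)+\int_t^\infty mv_{n+1}.$$
This computation is also valid for $n=0$. In that case $D_0w_0'+v_1w_0=\varepsilon\rho_1v_1$ and $\zeta_1=0$, so
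$$E_1\le8\varepsilon\int_0^{1/2}r\big(\tfrac98-r\big)\,dr=\tfrac{19}{24}\varepsilon\le\tfrac45\varepsilon.$$

For $n\ge1$, put $b=\rho_{n+1}-\bar\rho_{n+1}$. The function $b$ increases to $2^{-n-1}\zeta_{n+1}$, the function $m$ decreases, and $D_n\le\bar D_n+w_n+b$. Therefore
$$S\le m\bar D_n+\int_t^\infty m\bar v_{n+1}+m\big(w_n+2^{-n-1}\zeta_{n+1}\big).$$
Since $\bar D_n=\bar\beta_n-\bar\beta_{n+1}\ge0$, the first two terms together are at most
$$\int_{2^{-n-1}}^{\bar\beta_n}(r+2^{-n-3})\,dr=4^{-n}\big(\tfrac12u^2+\tfrac18u-\tfrac3{16}\big).$$
Also $m\le2^{-n}(u+\frac18)$. Hence, by (3.8),
$$S\le4^{-n}G\Big(\tfrac7{20}+\tfrac9{10}\big(\tfrac45E_n+\tfrac12\zeta_{n+1}\big)\Big).$$
Inserting this in (3.9) and using (3.7) proves (3.6). □

The exponent in (1.9) comes from the growth factor $2.8<2^{3/2}$ in (3.6). A factor $4$ would give only a margin of order $\varepsilon$.

**Proposition 3.4.** *Let $0<\varepsilon\le\frac14$ and $\sigma_n=\frac27\varepsilon\,(2.8)^n$. Let $M\ge1$ be the largest index with $\sigma_M\le\frac15$. Then*
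$$\zeta_n\le0.4\,\sigma_n\quad(1\le n\le M),\qquad\zeta_{M+1}\le1.8\,\sigma_M.\tag{3.10}$$
*For every $h\le\frac12$, the iterates $x_1,\dots,x_{M+2}$ are well defined, and*
$$1-\|x_n\|\ge(1-\zeta_n)B_n\quad(1\le n\le M+1).\tag{3.11}$$

*Proof.* We show that $\zeta_n\le0.4\sigma_n$ and $E_n\le\sigma_n(1+7\sigma_n)$ for $n\le M$. This holds for $n=1$. Assume it up to some $n<M$, and write $\sigma=\sigma_n\le\frac1{14}$. Then $E_n\le1.5\sigma$ and $\zeta_n\le\frac1{35}$. By (3.5),
$$\zeta_{n+1}\le0.4\sigma+0.4\cdot1.2\cdot1.5\,\sigma=1.12\sigma=0.4\sigma_{n+1}\le0.08.$$
The fraction in (3.6) equals
$$2.8+\frac{5.76E_n+6.4\zeta_{n+1}}{1-\zeta_{n+1}}\le2.8+17.2\sigma\le2.8(1+7\sigma).$$
Hence $E_{n+1}\le\sigma_{n+1}(1+7\sigma)^2\le\sigma_{n+1}(1+7\sigma_{n+1})$, which completes the induction.

In particular $\zeta_M\le0.08$ and $E_M\le2.4\sigma_M$. One more application of (3.5) gives $\zeta_{M+1}\le1.8\sigma_M\le0.36$.

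For general $h\le\frac12$ and $n\le M+1$, Lemma 3.2(b),(c) gives
$$1-R_n\ge B_n-2^{-n}\zeta_n\ge(1-\zeta_n)B_n>0.$$
Proposition 3.1 now applies. □

## 4. Semilocal convergence of (NM)

For $L=L_0$, condition (1.9) is Kantorovich's condition. In the first theorem we may therefore assume $L>L_0$.

**Theorem 4.1.** *Let $\mathscr X$ and $\mathscr Y$ be arbitrary Banach spaces. Assume* (1.3) *with $L>L_0$, and*
$$2L_0r_0+\frac12\Big(\frac L{L_0}-1\Big)^{4/3}\le1.$$
*Put*
$$\gamma=\sqrt{1-2L_0r_0},\qquad\theta=\frac{1-\gamma}{1+\gamma},\qquad\mu=\exp\Big(\sqrt2\,\Big(\frac L{L_0}-1\Big)^{2/3}\Big).$$
*Then $\mu\theta<1$. The sequence generated by* (NM) *is well defined, stays in the interior of $\overline U(x_0,1/L_0)$, and converges to the only solution $x^\star$ of* (1.1) *in this ball. Moreover, $\|x^\star-x_0\|\le(1-\gamma)/L_0$ and*
$$\|x_n-x^\star\|\le\frac{2\gamma}{L_0}\cdot\frac{(\mu\theta)^{2^n}}{1-\theta^{2^n}}\quad(n\ge1).\tag{4.1}$$

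*Proof.* The hypothesis says that $2\gamma\ge\sqrt2\,\varepsilon^{2/3}=\ln\mu$. Since $-\ln\theta>2\gamma$, we have $\mu\theta<1$. Lemma 2.2 gives the existence, location and uniqueness of $x^\star$.

Let $N=M+2$ if $\varepsilon\le\frac14$, and $N=2$ otherwise. In both cases $x_1,\dots,x_N$ are defined, and the inequality in (3.11) holds for $1\le n<N$. (For $n=1$ it reads $\|x_1\|\le h$.) Put
$$e_n=\|x_n-x^\star\|,\qquad\eta_1=\ln\kappa,\qquad\eta_{n+1}=2\eta_n-\ln(1-\zeta_n)\quad(n<N).$$
By (2.2), $e_1=\|T(0)-T(x^\star)\|\le\frac12(1-\gamma)^2=B_1-\gamma$. Induction with (2.5), (2.7) and (3.11) gives
$$\kappa e_n\le\exp(\eta_n)(B_n-\gamma)\quad(1\le n\le N).\tag{4.2}$$

We claim that
$$2^{-N}(\eta_N+\ln4)\le\ln\mu.\tag{4.3}$$
We use $\ln\kappa\le\varepsilon/\sqrt{1+\varepsilon}$. This quantity is always at most $\varepsilon^{2/3}$, and it is at most $0.6\,\varepsilon^{2/3}$ when $\varepsilon\le\frac14$.

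If $\varepsilon>\frac14$, the left side of (4.3) is $\frac12\ln\kappa+\frac14\ln4\le(0.5+0.88)\varepsilon^{2/3}$, and (4.3) holds.

If $\varepsilon\le\frac14$, put $\sigma=\sigma_M\in(\frac1{14},\frac15]$. We have $-\ln(1-\zeta)\le1.05\zeta$ on $[0,0.08]$ and $-\ln(1-\zeta)\le1.24\zeta$ on $[0,0.36]$. So (3.10) yields
$$\eta_N-2^{N-1}\ln\kappa=-\sum_{n=1}^{M+1}2^{M+1-n}\ln(1-\zeta_n)\le1.24\cdot1.8\,\sigma+0.84\,\sigma\sum_{j\ge0}\Big(\frac57\Big)^j\le5.2\,\sigma.$$
Since $2.8<2^{3/2}$, we also have $2^{-M}\le(2\varepsilon/(7\sigma))^{2/3}$. The left side of (4.3) is thus at most
$$\Big(0.3+\frac14(\ln4+5.2\sigma)\Big(\frac2{7\sigma}\Big)^{2/3}\Big)\varepsilon^{2/3}.$$
The second summand is a convex function of $\ln\sigma$. It is less than $1.11$ at $\sigma=\frac1{14}$ and less than $0.78$ at $\sigma=\frac15$. As $1.41<\sqrt2$, (4.3) follows.

The numbers $2^{-n}\eta_n$ are nondecreasing. Hence (4.2), (4.3) and (2.7) give (4.1) for $n\le N$.

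Put $\pi_n=(\kappa+2)e_n/(2\gamma)$. By (4.3), $\mu^{2^N}\ge4$, and so $\theta^{2^N}<\frac14$. Using $\kappa+2\le3\kappa$, we get
$$\pi_N\le\frac{3\exp(\eta_N)\theta^{2^N}}{1-\theta^{2^N}}\le4\exp(\eta_N)\theta^{2^N}\le(\mu\theta)^{2^N}<1.$$
Whenever $\pi_n<1$, we have $1-\|x_n\|\ge\gamma-e_n>\gamma\kappa/(\kappa+2)$. Then $x_{n+1}$ is defined, and (2.5) gives $\pi_{n+1}\le\pi_n^2$. Therefore $\pi_n\le(\mu\theta)^{2^n}$ for all $n\ge N$. This proves (4.1) for these $n$, and with it the convergence. □

**Remark 4.2.** For $\mu=1$, the right side of (4.1) is the Potra–Pták bound with the parameter $a=\gamma/L_0$. In [5] this value of the parameter is reached only for the modified Newton method.

If $0<\varepsilon\le10^{-3}$ and equality holds in (1.9), then $1-2h\le\varepsilon/20$, and (1.8) fails. Thus Theorem 4.1 applies although the sequence (1.7) does not stay below $1$.

We now remove the margin altogether, under an assumption on the norm. The space $\mathscr X$ has a *modulus of convexity of power type* if there are $c>0$ and $q\ge2$ such that
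$$c\|x-y\|^q\le1-\Big\|\frac{x+y}2\Big\|\quad\text{whenever }\|x\|,\|y\|\le1.\tag{4.4}$$
The spaces $L^p$ with $1<p<\infty$, and hence their closed subspaces, satisfy (4.4) with $q=\max\{2,p\}$ [12].

**Theorem 4.3.** *For all $c>0$ and $q\ge2$ there is an $\varepsilon_0>0$ with the following property. Assume that $\mathscr X$ satisfies* (4.4)*, that* (1.3) *holds, and that*
$$L\le(1+\varepsilon_0)L_0,\qquad2L_0r_0\le1.$$
*Then the sequence generated by* (NM) *is well defined, stays in the interior of $\overline U(x_0,1/L_0)$, and converges to a solution $x^\star$ of* (1.1)*, with*
$$\|x_n-x^\star\|\le2^{1-n}/L_0\quad(n\ge0).\tag{4.5}$$
*The convergence is quadratic if $\|x^\star-x_0\|<1/L_0$, and in particular if $2L_0r_0<1$.*

*Proof.* We take $\varepsilon_0\le1$ and put $\alpha=1/(2q)$.

*Step 1: the continuous Newton path.* For $0<\beta\le1$, apply Lemma 2.2 to $T-\beta^2T(0)$, with $(1-\beta^2)/2$ in place of $h$. It gives a unique point $z(\beta)$ of the unit ball such that
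$$T(z(\beta))-z(\beta)=\beta^2T(0),\qquad\|z(\beta)\|\le1-\beta.$$
Put $A(\beta)=(I-T'(z(\beta)))^{-1}$, so that $\|A(\beta)\|\le1/\beta$. By the implicit function theorem $z$ is of class $C^1$, and
$$u(\beta):=-z'(\beta)=2\beta A(\beta)T(0),\qquad\|u(\beta)\|\le1,\qquad\mathscr N(z(\beta))=z(\beta)+\tfrac12\beta u(\beta).$$
As $z(1)=0$, the point $x^\star=z(0+)=\int_0^1u$ is a fixed point of $T$, and $\|z(\beta)-x^\star\|\le\beta$.

Let $\xi=1-\|x^\star\|$. Choose a functional $\psi$ of norm one with $\psi(x^\star)=\|x^\star\|$. Then $f=1-\psi\circ u$ takes values in $[0,2]$, and $\int_0^1f=\xi$.

For $0<s<r\le1$, the resolvent identity gives
$$u(r)=\frac rs\Big(u(s)+A(r)\big(T'(z(r))-T'(z(s))\big)u(s)\Big).$$
Hence $\|u(r)-u(s)\|\le(1+\kappa)(r-s)/s$. In particular $f$ is $(8/\beta)$-Lipschitz on $[\beta/2,\beta]$.

Let $f_0$ be the maximum of $f$ on this interval. On at least one side of a maximum point, the interval contains a segment of length $f_0\beta/8$. Integrating over that segment gives $\xi\ge f_0^2\beta/16$. By (4.4), for $s\in[\beta/2,\beta]$,
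$$c\|u(\beta)-u(s)\|^q\le f_0\le4\sqrt{\xi/\beta}.$$
With $K=(4/c)^{1/q}$, we conclude that
$$\|\mathscr N(z(\beta))-z(\beta/2)\|=\Big\|\int_{\beta/2}^\beta\big(u(\beta)-u(s)\big)\,ds\Big\|\le\frac\beta2K\Big(\frac\xi\beta\Big)^\alpha.\tag{4.6}$$

*Step 2: choice of constants.* Put $K_1=K/(2^\alpha-2^{\alpha/2})$. Fix an integer $J\ge1$ so large that $\delta=1/(2J+2)$ satisfies
$$\frac{1+\delta}{1-\delta}\le2^{\alpha/4},\qquad K_12^{(4-J)\alpha}\le\delta.\tag{4.7}$$
Starting from $a_0=1$, $s_0=\frac12$ and $\ell_0=\delta$, consider the recursion
$$a_{j+1}=a_j-s_j,\qquad s_{j+1}=\frac{\kappa s_j^2}{2a_{j+1}},\qquad\ell_{j+1}=\frac{\kappa\ell_j(\frac12\ell_j+s_j)}{a_j-\ell_j}.$$
For $\kappa=1$ we have $a_j=2^{-j}$ and $s_j=2^{-j-1}$, and the numbers $d_j=2^j\ell_j$ satisfy
$$\frac1{d_{j+1}}=\frac1{d_j}-\frac2{1+d_j}\ge\frac1{d_j}-2.$$
Thus $0<d_j\le\frac12$ for $j\le J$. By continuity there is an $\varepsilon_0>0$, depending only on $c$ and $q$, such that $1\le\kappa\le1+\varepsilon_0$ implies $\kappa\le2^{\alpha/4}$ and
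$$0<\ell_j<a_j,\qquad2s_j+\ell_j\le2^{1-j}\quad(0\le j\le J).\tag{4.8}$$

*Step 3: the iterates follow the path.* Put $\delta_n=2^n\|x_n-z(2^{-n})\|$, so that $\delta_0=0$. If $\delta_n<1$, then $1-\|x_n\|\ge2^{-n}(1-\delta_n)>0$, and (2.4) and (4.6) give
$$\delta_{n+1}\le\kappa\delta_n\frac{1+\delta_n}{1-\delta_n}+K(2^n\xi)^\alpha.\tag{4.9}$$
If $\xi=0$, it follows that $x_n=z(2^{-n})$ for all $n$, and (4.5) holds.

Suppose that $\xi>0$. Let $k\ge0$ be the least integer with $2^k\xi\ge2^{3-J}$. If $k\ge1$, then $2^k\xi<2^{4-J}$, and induction with (4.7) and (4.9) gives
$$\delta_n\le K_1(2^n\xi)^\alpha\le\delta\quad(n\le k).$$
Here we used $2^{\alpha/2}K_1+K=2^\alpha K_1$. So in all cases $\delta_k\le\delta$, and (4.5) holds for $n\le k$.

*Step 4: $J$ further steps.* Let $\beta=2^{-k}$, $y_0=z(\beta)$ and $y_{j+1}=\mathscr N(y_j)$. We claim that, for $j\le J$,
$$1-\|y_j\|\ge\beta a_j,\qquad\|T(y_j)-y_j\|\le\beta^2a_js_j,\qquad\|x_{k+j}-y_j\|\le\beta\ell_j.$$
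This holds for $j=0$. Suppose it holds for some $j<J$. By (4.8), both $y_j$ and $x_{k+j}$ lie in the open unit ball, and $\|y_{j+1}-y_j\|\le\beta s_j$. The three inequalities for $j+1$ then follow from the triangle inequality, (2.2) and (2.4), respectively.

By (2.2), $\|T(y_j)-y_j\|\ge\frac12(1-\|y_j\|)\|y_j-x^\star\|$. Hence $\|y_j-x^\star\|\le2\beta s_j$, and (4.8) gives (4.5) for $n\le k+J$. In particular,
$$\|x_{k+J}-x^\star\|\le2^{1-k-J}\le\xi/4.$$

Finally, if $\|x_n-x^\star\|\le\xi/4$, then $1-\|x_n\|\ge3\xi/4$, and (2.5) gives
$$\|x_{n+1}-x^\star\|\le\frac4{3\xi}\|x_n-x^\star\|^2\le\frac13\|x_n-x^\star\|.$$
This proves (4.5) for the remaining $n$, and the quadratic convergence. If $h<\frac12$, then $\xi\ge\gamma>0$ by Lemma 2.2. □

**Remark 4.4.** By (1.4), the condition $2L_0r_0\le1$ cannot be weakened in any nonzero space. For the spaces and ratios covered by Theorem 4.3, it is therefore necessary and sufficient for (NM) to converge to a solution for every $F$ satisfying (1.3). The constant $\varepsilon_0$ produced by the proof is very small, and we have not tried to optimize it.

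## 5. Numerical examples

Table 1 lists the least margin $1-2L_0r_0$ allowed by each condition in an arbitrary Banach space, to two significant digits.

| $L/L_0-1$ | (1.5), from [5] | (1.6), from [4] | (1.9) |
|---|---|---|---|
| $10^{-3}$ | $5.0\cdot10^{-4}$ | $8.3\cdot10^{-5}$ | $5.0\cdot10^{-5}$ |
| $10^{-6}$ | $5.0\cdot10^{-7}$ | $8.3\cdot10^{-8}$ | $5.0\cdot10^{-9}$ |
| $10^{-9}$ | $5.0\cdot10^{-10}$ | $8.3\cdot10^{-11}$ | $5.0\cdot10^{-13}$ |

Table 1.

Ratios close to $1$ arise when a quadratic equation is perturbed.

**Example 5.1.** Let $\mathscr X=\mathscr Y$ be a Banach algebra, let $\mathscr D$ be its closed unit ball, and let
$$F(x)=x-b-\tfrac12x^2-\tfrac13\sigma x^3,\qquad x_0=0,\qquad\sigma>0.$$
Then (1.3) holds with $L_0=1+\sigma$, $L=1+2\sigma$ and $r_0=\|b\|$. For $\sigma=10^{-3}$ and $\|b\|=0.499475$ we have
$$\tfrac12\varepsilon^{4/3}<5\cdot10^{-5},\qquad1-2h=5.105\cdot10^{-5},\qquad\frac{\varepsilon h^4}{4(1-h)^2}>6.2\cdot10^{-5}.$$
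Theorem 4.1 applies. Condition (1.8) fails, so with these constants no criterion based on (1.7) applies.

**Example 5.2.** Let $\mathscr X=\mathscr Y=\mathscr D=L^p[0,1]$ with $2\le p<\infty$, let $x_0=0$, and consider the Hammerstein operator
$$F(x)(s)=x(s)-b(s)-\int_0^1k(s,t)\varphi(x(t))\,dt.$$
Assume that $k$ is measurable with $|k|\le1$, that $\varphi(0)=0$ and $|\varphi'(r)|\le|r|$, and that $\varphi'$ is $\kappa$-Lipschitz. By the Cauchy–Schwarz inequality we may take $L_0=1$ and $L=\kappa$. If $\kappa\le1+\varepsilon_0$, Theorem 4.3 gives convergence for all $\|b\|_p\le\frac12$. Conditions (1.5) and (1.6) exclude a neighborhood of $\|b\|_p=\frac12$ for every $\kappa>1$.

## Conclusion

The margin of order $L/L_0-1$ in the earlier criteria is caused by the majorizing sequence. Under (1.3), the margin $\frac12(L/L_0-1)^{4/3}$ suffices for (NM) in every Banach space. If the modulus of convexity has power type and $L/L_0$ is close enough to $1$, no margin is needed. We have not determined the smallest margin that is valid in all Banach spaces.
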